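# What Sets the Tail Index of a Physical Observable? Results for Open Sets of Axiom A Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremes of a smooth observable of an Axiom A attractor are expected to follow a generalised Pareto law with tail index $d_s+d_u/2$, where $d_s$ and $d_u$ are the partial dimensions of the SRB measure. We determine the actual behaviour on an open set of three-dimensional attractors, a neighbourhood of an anisotropic solenoid. There the level set of every $C^3$ observable through a non-critical maximum is tangent to the weak stable direction. For almost every observable the tail index exists and does not depend on the observable. It is given by the Lyapunov exponents of a second invariant measure, singular to the SRB measure, and it is strictly smaller than predicted. The logarithm of the tail obeys a law of the iterated logarithm, and there is no Pareto limit. For Baire generic observables the index does not exist. We also show that on any Axiom A attractor the lower tail index of almost every observable is at least $d_u/2$. On suitable open sets of attractors, with stable dimension close to any prescribed value, this bound is nearly attained; on others the lower index is arbitrarily large. All results concern discrete time.

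## I. Introduction

Estimates of the risk of rare events usually rest on one number, the shape parameter of an extreme value distribution. When the data come from a chaotic deterministic model, one would like to read this number off the dynamics. The prevailing answer is a formula involving the dimensions of the attractor. We show that this formula fails on open sets of uniformly hyperbolic systems, and on one such set we find the law that replaces it.

### A. Threshold Exceedances and the Tail Index

Let $f$ be a smooth embedding of a compact manifold $M$ into itself, with an Axiom A attractor $\Omega$ and SRB measure $\nu$. We write $d_u$ for the unstable dimension, $d_s$ for the dimension of the conditional measures of $\nu$ on stable manifolds, and $d_{KY}$ for the Kaplan–Yorke dimension. For an observable $A$ put
$$A_{\max}=\max_\Omega A,\qquad F_A(\epsilon)=\nu\{A>A_{\max}-\epsilon\}.$$

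The rescaled exceedances of $A$ converge to a generalised Pareto distribution (GPD) with shape parameter $-1/\delta<0$ exactly when
$$\lim_{\epsilon\to0}F_A(R\epsilon)/F_A(\epsilon)=R^{\delta}\qquad\text{for all }R>1.\tag{1}$$
Shape parameter zero forces the limit to be infinite, and a positive shape parameter is impossible for a bounded observable [3].

We define the lower and upper tail indices
$$\underline\delta(A)=\liminf_{\epsilon\to0}\frac{\log F_A(\epsilon)}{\log\epsilon},\qquad \overline\delta(A)=\limsup_{\epsilon\to0}\frac{\log F_A(\epsilon)}{\log\epsilon}.\tag{2}$$
When they agree, their common value is the *tail index*. Under (1) it equals $\delta$.

A property holds for *almost every* observable if there is a finite-dimensional space $V$ of observables such that, for every $A$, it holds for $A+P$ for Lebesgue almost every $P\in V$. This is prevalence in the sense of [4].

### B. Physical Observables of Chaotic Systems

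Holland, Vitolo, Rabassa, Sterk and Broer [1] began the study of *physical* observables, whose gradient does not vanish where they are maximal on $\Omega$. Lucarini, Faranda, Wouters and Kuna [2] then argued heuristically that (1) holds for general Axiom A systems. For maps their index, which agrees with the one proposed in [1], is
$$\delta=d_s+d_u/2.\tag{3}$$
They deduced that $d_{KY}/2<\delta<d_{KY}$, so that the shape parameter is close to zero on every high-dimensional attractor. Their derivation assumes that the gradient is in general position with respect to the stable directions. They conjectured that typical systems and observables satisfy this assumption, and asked what "typical" should mean. Formula (3) has since served as a benchmark for atmospheric models [5, 6].

Later work has left these questions open. The laws for level-set observables in [7] concern absolutely continuous invariant measures. The existence of the limit (1) is posed as a problem in [8]. Reference [9] gives evidence that the masses of small balls are not regularly varying for singular measures, and [10] computes pointwise dimensions at periodic orbits. We know of no result that identifies the tail index of typical physical observables on an open set of attractors with several stable directions.

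Several of our tools are borrowed. Supporting directions have been used to describe the extreme points of self-similar and self-affine sets [11, 12]. Chaotic optimal paths are known in discounted optimisation [13]. Our renormalised charts adapt the limit geometries of [14], and the coupling of standard pairs follows [15]. The passage from stable slices to the whole attractor uses a one-dimensional form of Jensen's lemma on semiconvex functions [16].

### C. Aims and Main Results

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $D=\{z\in\mathbb C:|z|\le2\}$ and $M=\mathbb T\times D$. For an integer $N$ and $a>0$ consider the solenoid map
$$f_0(\psi,z)=\Big(N\psi,\ e^{i\psi}\big[1+a(\beta^{-1}\operatorname{Re}z+i\operatorname{Im}z)\big]\Big),\qquad\beta=N/4.\tag{4}$$
Its strands are thinner in the radial direction than in the tangential one.

**Theorem 1.** *Let $N$ be large enough, and then $a$ small enough. There is a $C^5$ neighbourhood $\mathcal U$ of $f_0$ with the following properties. Each $f\in\mathcal U$ has an ergodic invariant measure $\mu$, singular to $\nu$, with Lyapunov exponents $\lambda_1>0>\lambda_2>\lambda_3$ and entropy $\lambda_2-\lambda_3$, such that*
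$$\delta_f:=\frac12+\frac{\lambda_1}{|\lambda_3|}<\frac12+d_s.\tag{5}$$
*There are also constants $\varsigma>0$ and $\delta_-<\delta_+$, depending only on $f$, such that the following holds in $C^3(M)$.*

*(a) Let any observable $A$ be maximal on $\Omega$ at $x_0$, with $dA(x_0)\ne0$. Then $E^s_{x_0}$ contains a line $E^c$ that $Df^{-n}$ expands exponentially less than every other line of $E^s_{x_0}$, and $dA(x_0)$ vanishes on $E^u\oplus E^c$.*

*(b) Almost every $A$ has tail index $\delta_f$. More precisely, for both choices of sign,*
$$\limsup_{t\to\infty}\ \pm\frac{\log F_A(e^{-t})+\delta_f t}{\sqrt{2t\log\log t}}=\varsigma .$$

*(c) For almost every $A$ there is $C$ such that, for all $R>1$,*
$$\liminf_{\epsilon\to0}\frac{F_A(R\epsilon)}{F_A(\epsilon)}\le CR^{\delta_-},\qquad\limsup_{\epsilon\to0}\frac{F_A(R\epsilon)}{F_A(\epsilon)}\ge C^{-1}R^{\delta_+}.$$
*In particular the exceedances have no GPD limit.*

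*(d) For a residual set of observables, $\underline\delta(A)\le\delta_-<\delta_+\le\overline\delta(A)$.*

Part (a) shows that general position can fail robustly, and for all observables at once. Parts (b) and (d) show that the two usual meanings of "typical" give opposite answers. The second theorem concerns high dimension.

**Theorem 2.** *(a) On every $C^2$ Axiom A attractor, almost every $A\in C^2(M)$ has $\underline\delta(A)\ge d_u/2$.*

*(b) Let $p\ge1$ be an integer and let $\alpha,\kappa,\eta>0$. On a suitable manifold there is a nonempty $C^2$ open set of maps with Axiom A attractors such that $d_u=p$, both $d_s$ and $d_{KY}-p$ are within $\eta$ of $\kappa$, and almost every $A\in C^2(M)$ satisfies*
$$\frac p2+\frac\alpha2-\eta\le\underline\delta(A)\le\overline\delta(A)\le\frac p2+\alpha+\eta .$$

Since $\alpha$ and $\kappa$ are independent, each of the bounds $d_{KY}/2<\delta<d_{KY}$ fails robustly, by an arbitrarily large factor.

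In Sec. II we show that the past orbit of a maximum is selected by an expanding map of supporting directions. In Sec. III we study the statistics of this map and construct $\mu$. In Sec. IV we derive the tail law and complete the proof of Theorem 1. Section V proves Theorem 2, and Sec. VI contains our conclusions.

## II. Geometry of the Extremes

### A. Coordinates and Conventions

In Secs. II–IV the integer $N$ is large and fixed. The symbol $o(1)$ denotes a quantity that can be made as small as we wish by decreasing $a$ and then shrinking $\mathcal U$. The constants $C,c>0$ and $\theta<1$ may change from line to line. They may depend on $f$, and on the observable when one is fixed, but not on time. We write $\asymp$ for equality up to such constants.

The stable bundle of $f$ on $M$ is the invariant section of a $C^4$ graph transform. This transform contracts fibres by a factor at most $a$, and the inverse of its base map is $2N$-Lipschitz. Since $a(2N)^4<1$, the $C^r$ section theorem [17, Ch. 3] shows that the bundle is $C^4$, and $C^3$-close to that of $f_0$.

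Replace $\psi$ by the angle at which the stable disc meets $\{z=0\}$. This is a $C^3$-small change of coordinates, and it affects no statement of Theorem 1. We may therefore assume that
$$f(\psi,z)=(T\psi,G_\psi(z))$$
is a skew product $C^3$-close to $f_0$.

The slices $K_\psi=\{z:(\psi,z)\in\Omega\}$ have zero area and satisfy
$$K_\psi=\bigsqcup_{T\psi'=\psi}G_{\psi'}(K_{\psi'}).$$
Over an arc, $\Omega$ is a disjoint union of unstable curves. These are graphs, indexed by the sequences of inverse branches of $T$, and they depend continuously on the index in the $C^2$ topology. In particular $K_\psi$ is Lipschitz in $\psi$ for the Hausdorff distance. The projection of $\nu$ to $\mathbb T$ has a continuous positive density.

### B. Renormalised Charts

If $H:D\to\mathbb R^2$ has invertible derivative at $0$, its *normalisation* is $DH(0)^{-1}(H-H(0))$. Let $\mathcal H$ be the set of normalised maps for which $D^2H$ is bounded by $a$ and is $a$-Lipschitz. It is compact for the metric $\|D^2H-D^2\tilde H\|_\infty$. Let $R_\psi$ be the rotation by $\psi$, and let $\Delta=\operatorname{diag}(1/\beta,1)$.

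**Lemma 1.** *For $H\in\mathcal H$ and $\psi'\in\mathbb T$, write $H\circ G_{\psi'}=\mathrm{const}+LH'$ with $H'$ normalised. Then $H'$ satisfies the bounds defining $\mathcal H$ with $a/2$ in place of $a$. The set $H(G_{\psi'}D)$ lies within $o(1)$ of $e^{i\psi'}$, and $L=a(R_{\psi'}\Delta+o(1))$. Both $L$ and $H'$ are Lipschitz in $(\psi',H)$, and $H\mapsto H'$ has Lipschitz constant at most $1/4$.*

*Proof.* Put $G=G_{\psi'}$. We have $DH=I+O(a)$ and $L=DH(G(0))DG(0)$, which gives the two approximations. Moreover
$$D^2H'=L^{-1}\big[(D^2H\circ G)(DG,DG)+(DH\circ G)D^2G\big].$$
Here $\|L^{-1}\|\le2\beta/a$ and $\|DG\|\le2a$, so the first term carries a factor $O(\beta a)$. The second term is negligible, because $D^2G$ and $D^3G$ tend to zero as $\mathcal U$ shrinks. Taking differences of this formula in $z$, in $H$ and in $\psi'$ gives the remaining claims. ∎

### C. Selection of the Past of a Maximum

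Let $\zeta\neq0$ be a covector with argument $\phi$, and put $u=\phi-\psi'$. By Lemma 1,
$$\zeta L=|\zeta|\,\frac a\beta\,\big[(\cos u,\ \beta\sin u)+o(1)\big].\tag{6}$$
Suppose that $\zeta\cdot H$ attains its maximum over $K_\psi$ on the piece $G_{\psi'}(K_{\psi'})$. The preimages of $\psi$ are equally spaced up to $o(1)$, so $|u|\le\pi/N+o(1)$. It remains to maximise $\zeta L\cdot H'$ over $K_{\psi'}$. Since $\beta\tan(\pi/N)$ is close to $\pi/4=0.785\ldots$, the new covector $\zeta L$ is a positive multiple of $(1,s)$, with $s$ in the interior of
$$S=[-0.8,\,0.8].$$

We now restrict to such covectors. Let $X=[-1,1]\times\mathcal H$. For $\xi=(\psi,H)\in X$, label the preimages of $\psi$ as $\psi^j=(\psi+2\pi j)/N+o(1)$, with $-N/2<j\le N/2$. Let $L_j$ and $H^j$ be the corresponding data from Lemma 1.

Since $\arctan0.8<0.68$, a slope $s\in S$ can only select a label in
$$\mathcal J=\{j:|2\pi j/N|\le0.7\}.$$
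For $j\in\mathcal J$ put $\Phi_j\xi=(\psi^j,H^j)\in X$. We give $\psi$ a large weight in the metric of $X$, so that each $\Phi_j$ contracts by a factor $1/2$.

Let $h_j(\xi,s)$ be the maximum of $(1,s)\cdot H$ on $G_{\psi^j}(K_{\psi^j})$.

**Lemma 2.** *There are consecutive closed intervals $\Gamma_j(\xi)$, $j\in\mathcal J$, called cells, which cover $S$. Their lengths lie in $[6/N,12/N]$ and their endpoints are Lipschitz in $\xi$. For $s\in S$, the value $h_j$ is maximal exactly when $s\in\Gamma_j$, and then*
$$h_j-h_i\ge c\operatorname{dist}(s,\partial\Gamma_j)\qquad(i\ne j).\tag{7}$$

*Proof.* We have $h_j=\cos\psi^j+s\sin\psi^j+o(1)$ for $|s|\le1$, and all difference quotients of $h_j$ in $s$ equal $\sin\psi^j+o(1)$. If $j$ or $j+1$ lies in $\mathcal J$, then $h_{j+1}-h_j$ therefore increases at rate at least $1/N$. It has a unique zero
$$b_j=\tan\tfrac12(\psi^j+\psi^{j+1})+o(1),$$
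which is Lipschitz in $\xi$ because $h_j$ and $h_{j+1}$ are.

Put $\Gamma_j=[b_{j-1},b_j]$. This gives (7) for $i=j\pm1$. For all other $i$ we have $h_j-h_i\ge\cos(\pi/N)-\cos(3\pi/N)-o(1)$ on $\Gamma_j$. ∎

Define $m_j$ and $\tau_j$ by $(1,s)L_j(\xi)=m_j(\xi,s)\,(1,\tau_j(\xi,s))$. By (6), the Möbius map $\tau_j$ is $o(1)$-close to $s\mapsto\beta\tan(\arctan s-\psi^j)$. Its inverse maps $[-1,1]$ onto a subinterval of $[-0.85,0.85]$, on which
$$\frac\beta2\le\tau_j'=\frac{\det L_j}{m_j^2}\le2\beta,\qquad|(\log\tau_j')'|\le2,\qquad m_j=\frac a\beta\Big(\sqrt{1+s^2}+O(1/N)\Big).\tag{8}$$
In particular $a/(2\beta)\le m_j\le2a/\beta$. All these functions are Lipschitz in $\xi$. Moreover
$$[-\tfrac34,\tfrac34]\subset\tau_j(\Gamma_j)\subset S.\tag{9}$$

An *orbit* with itinerary $(j_n)$ is a sequence in $X\times S$ satisfying
$$s_{n-1}\in\Gamma_{j_n}(\xi_{n-1}),\qquad\xi_n=\Phi_{j_n}\xi_{n-1},\qquad s_n=\tau_{j_n}(\xi_{n-1},s_{n-1}).\tag{10}$$
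By Lemma 2, the backward itineraries of the maximisers of $(1,s_0)\cdot H_0$ are exactly the itineraries of the orbits starting at $(\xi_0,s_0)$.

### D. Tangency with the Weak Stable Direction

Let $B\in C^3(D)$ be maximal on $K_{\psi_0}$ at $z_0$, with $dB(z_0)\neq0$. Choose $Y\in\{\operatorname{Re}z,\operatorname{Im}z\}$ with $dY$ independent of $dB(z_0)$. Let $\psi_n$ be the angle of $f^{-n}(\psi_0,z_0)$, put $G^{(n)}=G_{\psi_1}\circ\dots\circ G_{\psi_n}$, and let $H_n$ be the normalisation of $(B,Y)\circ G^{(n)}$.

**Lemma 3.** *There is $n_0$ such that, for $n\ge n_0$, we have $\xi_n=(\psi_n,H_n)\in X$ and*
$$B\circ G^{(n)}=\mathrm{const}+w_n\,(1,s_n)\cdot H_n,\qquad w_n>0,\quad s_n\in\operatorname{int}S.\tag{11}$$
*The sequence $(\xi_n,s_n)_{n\ge n_0}$ is an orbit, and $w_{n+1}=m_{j_{n+1}}(\xi_n,s_n)\,w_n$.*

*Proof.* Iterating Lemma 1 from the identity gives $G^{(n)}=\mathrm{const}+P_n\bar G_n$, where $\bar G_n$ satisfies the bounds with $a/2$. We also have $\|P_n\|^2\|P_n^{-1}\|\le(8\beta a)^n$.

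The map $(B,Y)$ is a $C^3$ diffeomorphism near $z_0$. By the chain rule, $\|H_n-\bar G_n\|_{C^3}\le C\|P_n\|^2\|P_n^{-1}\|$ for large $n$. Hence $H_n\in\mathcal H$ for large $n$, and $B\circ G^{(n)}=\mathrm{const}+\zeta\cdot H_n$ with $\zeta\ne0$. One further step brings the slope into $S$, and a second brings the angle into $[-1,1]$. ∎

Let $L^{(n)}$ and $m^{(n)}$ be the products of the $L_j$ and of the $m_j$ over $n$ steps of an orbit. Pull back the covectors $(1,\pm1)$ along the same itinerary. The inverse maps $\tau_j^{-1}$ contract, so bounded distortion gives $|(1,\pm1)(L^{(n)})^{-1}|\asymp1/m^{(n)}$. Using the determinant in (8), we find that the singular values of $L^{(n)}$ satisfy
$$\sigma_{\min}\asymp m^{(n)},\qquad\sigma_{\max}/\sigma_{\min}\asymp\prod\tau'\ge(\beta/2)^n.\tag{12}$$
Up to constants, these are also the singular values of the stable derivative of $f$ over those steps.

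*Proof of Theorem 1(a).* The unstable curve of $x_0=(\psi_0,z_0)$ lies in $\Omega$, so $dA(x_0)$ vanishes on $E^u$. Hence $B=A(\psi_0,\cdot)$ has $dB(z_0)\neq0$.

Let $P$ be the derivative of $G^{(n)}$ at the preimage of $z_0$. By (11) and (12), $|dB(z_0)P|\asymp\sigma_{\min}(P)$. A fixed vector $v\notin\ker dB(z_0)$ therefore has $|P^{-1}v|\asymp1/\sigma_{\min}(P)$. A unit vector $v$ in the kernel has
$$|P^{-1}v|=\frac{|dB(z_0)P|}{|dB(z_0)|\,|\det P|}\asymp\frac1{\sigma_{\max}(P)}.$$
So we may take $E^c=\ker dB(z_0)$. ∎

## III. Statistics of the Supporting Direction

### A. Standard Pairs

A *standard pair* is a triple $\gamma=(\xi,I,\rho)$, where $\xi\in X$, $I\subset S$ is a nondegenerate closed interval, and $\rho$ is a probability density on $I$ whose logarithm is 1-Lipschitz. Thus $1/5\le\rho|I|\le5$. Draw $s_0$ from $\rho$, and let $P_\gamma$ be the law of the itinerary.

Given $j_1,\dots,j_n$, the slope $s_n$ has a density $\rho_n$ on the interval
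$$I_n=\tau_{j_n}(I_{n-1}\cap\Gamma_{j_n}),\qquad I_0=I.$$
By (8), $(\xi_n,I_n,\rho_n)$ is again a standard pair. These pairs form a Markov chain.

We call time $n$ *full* if $\Gamma_{j_n}\subset I_{n-1}$. Then $I_n\supset[-\frac34,\frac34]$ by (9). We also put $r_n=\operatorname{dist}(s_n,\partial I_n)$, so that
$$r_{n+1}\le2\beta\min\{r_n,\ \operatorname{dist}(s_n,\partial\Gamma_{j_{n+1}})\}.\tag{13}$$

At most $2+N|I|/6$ cells overlap $I$, and each contributes at most $10/(\beta|I|)$ to $E|I_1|^{-1}$. Hence
$$E|I_1|^{-1}\le\tfrac12|I|^{-1}+7,\qquad E|I_n|^{-1}\le2^{-n}|I|^{-1}+14.\tag{14}$$

If $|I|\ge1/100$, then $I$ contains a cell. Every cell contained in $I$ has probability at least $1/(2N)$.

Two symbols play a special role, $0$ and $j_*=\lfloor N/4\pi\rfloor$. Their cells lie in $[-0.6,0.6]$. After a full time either symbol can therefore be repeated indefinitely. All these steps are full, and $r_n\ge0.1$ before each of them.

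### B. Loss of Memory

Let $\sigma$ denote the shift.

**Lemma 4.** *There is a shift-invariant probability $\mathbb P$ on $\mathcal J^{\mathbb N}$ such that every standard pair satisfies*
$$\|\sigma^n_*P_\gamma-\mathbb P\|_{TV}\le C\theta^n/|I|.\tag{15}$$

*Proof.* We couple two chains, marking the second with a tilde. Put $Z_n=|I_n|^{-1}+|\tilde I_n|^{-1}$. Let $l=\lfloor\varepsilon n\rfloor$, where $(8\beta)^\varepsilon=\sqrt2$.

*Step 1: a long common past makes the next symbols almost equal in law.* Suppose the chains share their first $n$ symbols, and that some time $k\in(n-l,n]$ is full for both. We have $d(\xi_i,\tilde\xi_i)\le C2^{-i}$ for $i\le n$. The endpoints of $I_k$ and $\tilde I_k$ thus differ by at most $C2^{-k}$. By (8), those of $I_n$ and $\tilde I_n$ differ by at most $C2^{-n}(8\beta)^l\le C2^{-n/2}$.

Take $s\in I_n\cap\tilde I_n$, with preimages $s_i$ and $\tilde s_i$ at time $i$. Backward contraction gives $|s_i-\tilde s_i|\le C2^{-i}$. Consider the formula
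$$\log\rho_n(s)=\mathrm{const}+\log\rho_0(s_0)-\sum_{i<n}\log\tau'_{j_{i+1}}(\xi_i,s_i).$$
A term with $i\ge n/2$ differs between the two chains by at most $C2^{-i}$. A term with $i<n/2$ varies with $s$ by at most $C2^{-(n-i)}$. So $\log(\rho_n/\tilde\rho_n)$ has oscillation at most $C2^{-n/2}$ on $I_n\cap\tilde I_n$.

The cell boundaries differ by at most $C2^{-n}$. Altogether, the laws of the next symbols differ in total variation by at most $C2^{-n/2}Z_n$.

*Step 2: late disagreements are rare.* Couple the next symbols maximally at each step, and let $n^*$ be the first time at which they differ. As long as they agree, at most four symbols give a step that is not full for both chains. A given word of length $l$ has conditional probability at most $10(2/\beta)^l/|I_{n-l}|$.

By (14), the probability of agreeing up to time $n$ without a common full time in $(n-l,n]$ is at most $C(8/\beta)^lZ_0$. Together with Step 1, this gives
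$$P(n^*=n+1)\le C\theta^nZ_0.\tag{16}$$

Suppose that both initial intervals contain $[-\frac34,\frac34]$. With probability at least $(2N)^{-k}$, both chains begin with $k$ zeros. Conditionally on this event, the first $k$ times are full and $EZ_n\le C$ for all $n$. The argument for (16) then gives the conditional bound $C\theta^n$ for $n\ge k$, with $C$ independent of $k$. Fixing $k$ large, we obtain $P(n^*=\infty)\ge c$.

*Step 3: repeated attempts.* By (14), $E[Z_{n+1}\mid\text{past}]\le\frac23Z_n$ whenever $Z_n>100$. The wait from time $n$ until $Z\le100$ therefore exceeds $k$ with conditional probability at most $(2/3)^kZ_n$.

Start an attempt when $Z\le100$. Make one independent step, and then couple maximally. If a disagreement occurs, run the chains independently until $Z\le100$ again.

The first step is full for both chains with probability at least $(2N)^{-2}$. Each attempt thus lasts forever with probability at least $c$. By (14) and (16), its duration $n'$ satisfies
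$$P(2n<n'<\infty)\le C\theta^n+Cn(2/3)^n.$$
Hence $E[y^{n'};\,n'<\infty]\le1-c/2$ for some $y>1$, uniformly in the starting pairs. Summing over the number of failed attempts, we find that the time after which all symbols agree has an exponential moment bounded by $CZ_0$. Therefore
$$\|\sigma_*^nP_\gamma-\sigma_*^nP_{\tilde\gamma}\|_{TV}\le C\theta^nZ_0.$$

Finally, $\sigma^k_*P_\gamma$ is a mixture of laws $P_{\tilde\gamma}$ with $E|\tilde I|^{-1}\le C/|I|$. So $\sigma^n_*P_\gamma$ is a Cauchy sequence. Its limit is invariant, does not depend on $\gamma$, and satisfies (15). ∎

Apply (15) to the pair reached at time $k+i$, use (14), and let $k\to\infty$. For an event $Q$ depending on the first $i$ symbols, and any event $Q'$, we obtain
$$|\mathbb P(Q\cap\sigma^{-i-n}Q')-\mathbb P(Q)\mathbb P(Q')|\le C\theta^n.$$
Thus $\mathbb P$ is strongly mixing at an exponential rate.

### C. The Second Invariant Measure

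Extend $\mathbb P$ to $\mathcal J^{\mathbb Z}$. The maps $\Phi_j$ and $\tau_j^{-1}$ contract. Each $\omega\in\mathcal J^{\mathbb Z}$ therefore determines a unique two-sided sequence $(\xi_n,s_n)\in X\times[-1,1]$ obeying the two recursions in (10). The functions
$$\varphi_1(\omega)=\log T'(\psi_1),\qquad\varphi_3(\omega)=\log m_{\omega_1}(\xi_0,s_0)$$
are Hölder continuous. At time $n$, an orbit is $C2^{-n}$-close to the sequence determined by any two-sided extension of its itinerary. So the sums of $\log T'$ and $\log m$ along it agree with the Birkhoff sums of $\varphi_1$ and $\varphi_3$ up to $O(1)$.

The angles $\psi_n$ determine a point $\pi(\omega)\in\Omega$. The map $\pi$ is injective, and $\pi\sigma=f^{-1}\pi$. We define
$$\mu=\pi_*\mathbb P.$$
This measure is ergodic and is supported in $\{|\psi|\le1\}$, so it is singular to $\nu$. The proof of (12) applies to these sequences and gives
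$$\lambda_1=\int\varphi_1\,d\mathbb P,\qquad\lambda_3=\int\varphi_3\,d\mathbb P,\qquad\lambda_2-\lambda_3=\int\log\tau'\,d\mathbb P.$$

For a fixed pair, bounded distortion gives $P_\gamma[j_1\dots j_n]\asymp|I_n|/\prod\tau'$. By (14) and (15), the first $n$ symbols have entropy $n(\lambda_2-\lambda_3)+O(1)$ under $P_\gamma$. Discarding the first $\lfloor\sqrt n\rfloor$ symbols and using (15) again, we obtain $h(\mu)=\lambda_2-\lambda_3$. This is Pesin's formula for the dynamics of slopes.

At the constant sequences $0$ and $j_*$, the values of $\varphi_3-\log(a/\beta)$ are $O(1/N)$ and $-\log\cos\frac12+O(1/N)$ respectively. On the other hand $\varphi_1\to\log N$ uniformly as $\mathcal U$ shrinks. Let $\delta_-$ and $\delta_+$ be the values of $\frac12+\varphi_1/|\varphi_3|$ at these two sequences, and put
$$\varphi=-\varphi_1-\frac{\lambda_1}{|\lambda_3|}\,\varphi_3 .$$
For $\mathcal U$ small, $\delta_-<\delta_+$, and the mean-zero function $\varphi$ takes different values at the two sequences.

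### D. Typical Slopes

Let $\Sigma_n$ be the $n$th Birkhoff sum of $\varphi$ along an itinerary, extended by zeros in the past.

**Lemma 5.** *There is $\varsigma_0>0$ such that, for each $\xi\in X$, almost every $s_0\in S$ has the following properties for every interval $I\subset S$ containing $s_0$ in its interior.*

*(i) $r_n\ge cn^{-2}$ for all $n\geq1$, for some $c>0$.*

*(ii) For $j\in\{0,j_*\}$ and every $l$, infinitely many full times are followed by $l$ copies of $j$.*

*(iii) The averages of $\varphi_1$ and $\varphi_3$ tend to $\lambda_1$ and $\lambda_3$, and $\limsup\pm\Sigma_n/\sqrt{2n\log\log n}=\varsigma_0$ for both signs.*

We call such a slope *typical* for $\xi$.

*Proof.* The properties persist when $I$ is enlarged. So it suffices to treat each interval with rational endpoints, equipped with the uniform density.

By (14), $P_\gamma(r_n<r)\le Cr$, and (i) follows from the Borel–Cantelli lemma. Also by (14), the chain returns to $\{|I_n|\ge1/100\}$ infinitely often. From there the pattern in (ii) has probability at least $(2N)^{-l-1}$. The conditional Borel–Cantelli lemma gives (ii).

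For (iii) we use the following result. For a stationary, finite-valued, exponentially strongly mixing sequence and a mean-zero Hölder function, $E\Sigma_n^2=\varsigma_0^2n+O(1)$, and the law of the iterated logarithm holds if $\varsigma_0>0$. This follows from [18, Thm. 7.1], after replacing the function by a cohomologous one that depends only on the future [19, Lemma 1.6]. By (15), $P_\gamma$ and $\mathbb P$ agree on shift-invariant events. So it only remains to prove that $\varsigma_0>0$.

Take $I=S$. Discarding $C\log n$ terms and using (15) gives $E_\gamma\Sigma_n^2\le C(\varsigma_0^2n+\log^2n)$. Let $M_k=E_\gamma[\Sigma_n\mid j_1,\dots,j_k]$. By (15) and Hölder continuity, $M_k=\Sigma_k+O(1)$ at every full time $k\le n$, uniformly in $k$ and $n$.

Suppose that $|I_k|\ge1/100$, which by (14) has probability at least $1/2$. Consider a fixed full step followed by $l$ zeros, and the same step followed by $l$ copies of $j_*$. Both continuations have probability at least $(2N)^{-l-1}$. The corresponding values of $M_{k+l+1}$ differ by at least $cl-C$, which exceeds $1$ for a fixed large $l$. Orthogonality of martingale increments now gives $\operatorname{Var}_\gamma\Sigma_n\ge cn$ for large $n$. Hence $\varsigma_0>0$. ∎

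## IV. Derivation of the Tail Law

### A. The Mass Near the Maximum

Suppose that $A$ has a unique maximiser $x_0=(\psi_0,z_0)$ on $\Omega$, that $dA(x_0)\ne0$, and that $A$ has negative second derivative at $x_0$ along the unstable curve. Apply Lemma 3 to $B=A(\psi_0,\cdot)$. Define $r_n$ by starting at time $n_0$ from an interval around $s_{n_0}$, and put $J_n=(T^n)'(\psi_n)$.

**Lemma 6.** *If $r_n\ge cn^{-2}$ for all $n\ge n_0$, then for large $n$*
$$F_A(\epsilon)\ge c\,\frac{\sqrt\epsilon}{J_n}\quad\text{if }Cw_n\le\epsilon\le1,\qquad F_A(\epsilon)\le C\,\frac{\sqrt\epsilon}{J_n}\quad\text{if }\epsilon\le c\,r_nw_n.\tag{17}$$

*Proof.* Work over a small arc around $\psi_0$. Let $z_*(\psi)$ be the unstable curve through $x_0$, and let $\Omega_k$ be the union of the curves that share its first $k$ inverse branches. By invariance and bounded distortion, the part of $\Omega_k$ over a subarc $U$ has measure $\asymp|U|/J_k$.

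Two curves in $\Omega_k$ are $C(2a)^k$-close. Differentiating the relation $z(T\psi')=G_{\psi'}(z_1(\psi'))$ between a curve $z$ and its preimage $z_1$, we see by induction that their slopes are $Ck(2a)^k$-close. They are therefore $C(3a)^k$-close in $C^1$.

For a curve $z$ in $\Omega_k$, put $g=B(z_0)-B(z(\psi_0))$ and $y=\psi-\psi_0$. Then
$$A(\psi,z_*(\psi))-A(\psi,z(\psi))=g+O((3a)^k|y|),$$
while $A(x_0)-A(\psi,z_*(\psi))\asymp y^2$. Consequently
$$cy^2+g-C(3a)^{2k}\ \le\ A(x_0)-A(\psi,z(\psi))\ \le\ Cy^2+g+C(3a)^{2k}.\tag{18}$$
Since $w_k\ge c(a/2\beta)^k$ and $18\beta a<1$, the error $(3a)^{2k}$ is exponentially smaller than $w_k$.

On $\Omega_n$ we have $g\le Cw_n$, by (11). If $\epsilon\ge Cw_n$, the part of $\Omega_n$ over $\{|y|\le c\sqrt\epsilon\}$ thus consists of exceedances. This proves the lower bound.

Now let the curve lie in $\Omega_k\setminus\Omega_{k+1}$, with $k\ge n_0$. By (7), (11) and (13),
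$$g\ge c\,w_k\operatorname{dist}(s_k,\partial\Gamma_{j_{k+1}})\ge c\,r_{k+1}w_{k+1}.$$
The hypothesis on $r_k$ lets us absorb the error in (18). So for all $k$ beyond some $k_0$,
$$A(x_0)-A(\psi,z(\psi))\ge cy^2+c\,r_{k+1}w_{k+1}.\tag{19}$$

By (8) and (13), the sequence $r_kw_k$ is decreasing. Outside $\Omega_{k_0}$, the difference $A_{\max}-A$ is bounded below. Hence, for large $n$ and $\epsilon\le c\,r_nw_n$, all exceedances lie in the part of $\Omega_n$ over $\{|y|\le C\sqrt\epsilon\}$. This proves the upper bound. ∎

### B. Almost Every Observable

The next lemma holds for any compact set $\Omega\subset\mathbb R^k$ and any continuous $A$.

**Lemma 7.** *For almost every $v\in\mathbb R^k$, the function $A_v(x)=A(x)+v\cdot x$ has a unique maximiser $x_0$ on $\Omega$, and*
$$A_v(x)\le A_v(x_0)-c|x-x_0|^2\qquad(x\in\Omega).\tag{20}$$

*Proof.* The function $h(v)=\max_\Omega A_v$ is convex and Lipschitz. By Alexandrov's theorem [16, Thm. A.2], it has a second-order expansion at almost every $v$. At such a point put $x_0=\nabla h(v)$. Then $h(v+u)\le h(v)+u\cdot x_0+C|u|^2$ for all $u$. Hence $A_v(x)\le h(v)-u\cdot(x-x_0)+C|u|^2$, and we take $u=(x-x_0)/2C$. ∎

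Call a function $B$ on the fibre over $\psi$ *typical* if it has a unique maximiser on $K_\psi$, its differential is nonzero there, and $s_{n_0}$ is typical for $\xi_{n_0}$ for some choice of $Y$ and $n_0$ in Lemma 3. These are Borel conditions. Call $A$ *good* if it satisfies the assumptions at the start of Sec. IV A and $A(\psi_0,\cdot)$ is typical.

**Lemma 8.** *For every $A\in C^3(M)$, the observable $A+q_1\cos\psi+q_2\sin\psi+v\cdot z$ is good for almost every $(q,v)\in\mathbb R^4$.*

*Proof.* Lemma 7 gives uniqueness and nondegeneracy. It remains to show that the maximum falls on a fibre where the observable is typical.

First fix $\psi$, and put $B_v=A(\psi,\cdot)+v\cdot z$. For almost every $v$ the maximiser on $K_\psi$ is unique. Since $K_\psi$ has zero area, we also have $dB_v\neq0$ on $K_\psi$ for almost every $v$.

Consider a line of functions $B_v+tY$, and one of the countably many branches $G^{(n_0)}$. The normalisation $H_{n_0}$ does not depend on $t$, and $s_{n_0}$ is a nonconstant Möbius function of $t$. By Lemma 5 and Fubini's theorem, $B_v$ is typical for almost every $v$.

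A second use of Fubini's theorem shows that, for almost every $v$, the set of angles with an atypical fibre is null. Fix such a $v$, fix $q_1$, and take a compact arc on which $y=\sin\psi$ is a coordinate. Let $g(y)$ be the maximum of $A+q_1\cos\psi+v\cdot z$ over $K_\psi$. It is the supremum of a $C^2$-bounded family of functions, one for each unstable curve.

If $g(y)+q_2y$ is maximal at an interior point $y$, then for all $y'$
$$-C(y'-y)^2\le g(y')-g(y)+q_2(y'-y)\le0.$$
So $q_2=-g'(y)$ is determined by $y$. Adding these inequalities for two such pairs $(y,q_2)$ and $(y',q_2')$ gives $|q_2-q_2'|\le2C|y-y'|$. A null set of maximising angles thus corresponds to a null set of values of $q_2$. Exchanging sine and cosine covers the remaining angles. ∎

*Proof of Theorem 1(b).* Let $A$ be good, and choose $n$ with $w_{n+1}<\epsilon\le w_n$. Apply the two bounds in (17) at times $n\pm O(\log n)$. This gives
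$$\log F_A(\epsilon)=\tfrac12\log\epsilon-\log J_n+O(\log n)=\delta_f\log\epsilon+\Sigma_n+O(\log n).\tag{21}$$
As $\epsilon$ decreases, $n$ runs through all large integers, and $|\log\epsilon|/n\to|\lambda_3|$. Lemma 5(iii) gives the claim, with $\varsigma=\varsigma_0/\sqrt{|\lambda_3|}$. ∎

*Proof of Theorem 1(c).* Let a large full time $n$ be followed by $l$ zeros. Then $r_k\ge0.1$ for $n\le k<n+l$, and $J_k/J_n\asymp(w_n/w_k)^{\delta_--1/2}$ in this range. By (17),
$$F_A(\epsilon)\asymp\frac{\sqrt{w_n}}{J_n}\Big(\frac\epsilon{w_n}\Big)^{\delta_-}\qquad\text{for }Cw_{n+l}\le\epsilon\le c\,w_n,$$
with constants independent of $n$ and $l$. Blocks of the symbol $j_*$ give the same estimate with $\delta_+$. By Lemma 5(ii), arbitrarily long blocks of both kinds occur arbitrarily late. This proves the two inequalities. For large $R$ they exclude any limit in (1), finite or infinite. ∎

### C. Generic Observables

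*Proof of Theorem 1(d).* We first show that the observables with tail index $\delta_-$ are dense. The argument for $\delta_+$ is identical, with $j_*$ in place of $0$.

Good observables are dense, so let $A$ be good. For $t$ in a small interval around $0$, all maximisers of $B+tY$ on $K_{\psi_0}$ lie in $G^{(n_0)}(D)$. The corresponding slopes fill an interval $I$ around $s_{n_0}$.

Take a large full time $n$. Let $t_n$ be the parameter whose itinerary agrees with that of $t=0$ up to time $n$ and consists of zeros afterwards. Then $t_n\to0$. Mark the quantities of this new orbit with a prime.

We have $r_k'\ge0.1$ for $k\ge n$. For $n_0\le k\le n$, let $W\subset I_k$ be the pull-back of $I_n$ to time $k$. It contains both $s_k$ and $s_k'$. Bounded distortion gives $r'_k\ge c|W|$, and therefore $r_k\le r_k'+|W|\le Cr'_k$. Thus $r_k'\ge ck^{-2}$ for all $k\geq n_0$, uniformly in $n$.

Let $x_n'$ be the maximiser of $B+t_nY$ in the fibre over $\psi_0$. Put
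$$A_n=A+t_nY+q_n\sin(\psi-\psi_0),$$
where $q_n$ makes the derivative along the unstable curve vanish at $x_n'$. These curves converge to $z_*$ in $C^2$. So $q_n\to0$, and $A_n\to A$ in $C^3$.

Estimates (18) and (19) hold for $A_n$ and $x'_n$, with constants and $k_0$ independent of $n$. Hence $x_n'$ is the unique maximiser of $A_n$ on $\Omega_{k_0}$. By uniform convergence it is the unique maximiser on $\Omega$ once $n$ is large. Lemma 6 now shows that $A_n$ has tail index $\delta_-$.

If $\|\tilde A-A\|_\infty\le\epsilon/4$, then $F_A(\epsilon/2)\le F_{\tilde A}(\epsilon)\le F_A(2\epsilon)$. For each $k$ and each sign, the set
$$\big\{A:\ |\log F_A(\epsilon)/\log\epsilon-\delta_\pm|<1/k\ \text{ for some }\epsilon<1/k\big\}$$
therefore has dense interior. The intersection of these sets is residual. ∎

### D. Comparison with the Dimension Formula

For an SRB measure, the entropy $h(\nu)$ is the sum of the positive exponents. It also equals $\sum\gamma_i|\lambda_i(\nu)|$, summed over the negative exponents, where $0\le\gamma_i\le1$ and $\sum\gamma_i=d_s$ [20]. If $\lambda_{\rm strong}$ and $\lambda_{\rm weak}$ are the extreme negative exponents of $\nu$, it follows that
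$$\frac{h(\nu)}{|\lambda_{\rm strong}|}\le d_s\le d_{KY}-d_u\le\frac{h(\nu)}{|\lambda_{\rm weak}|}.\tag{22}$$

The stable derivative of $f_0^2$ is $a^2R_{N\psi}\Delta R_\psi\Delta$. The matrix $\Delta R_\psi\Delta$ has determinant $\beta^{-2}$ and norm at most $|\cos\psi|+1/\beta$. The smallest singular value is supermultiplicative, and the projection of $\nu$ tends to normalised Lebesgue measure as $f\to f_0$. Hence
$$\lambda_{\rm strong}\ge\log\frac a\beta-\frac12\int_0^{2\pi}\log\big(|\cos\psi|+\beta^{-1}\big)\frac{d\psi}{2\pi}-o(1)\ge\log\frac a\beta+0.34,$$
because the integral tends to $-\log2$ as $N\to\infty$.

By (8), the exponent $\lambda_3$ of $\mu$ is at most $\log(a/\beta)+0.28$. Both $h(\nu)$ and $\lambda_1$ tend to $\log N$ as $\mathcal U$ shrinks. So (22) gives $d_s>\lambda_1/|\lambda_3|$. This is (5), and the proof of Theorem 1 is complete.

## V. High-Dimensional Attractors

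### A. The Universal Bound

Embed $M$ in a Euclidean space. By Lemma 7, for almost every $A$ the exceedances lie in a ball of radius $C\sqrt\epsilon$. The conditional densities of $\nu$ on local unstable manifolds are bounded, so a ball of radius $r$ has measure at most $Cr^{d_u}$. This proves Theorem 2(a).

### B. Construction of the Examples

The examples have a few outer strands, which carry the extremes, and many inner strands, which carry the dimension.

Choose an integer $d$ with $q:=pd\ge2\max(\alpha,\kappa)$. For a large integer $K$ put $N=K^d$ and
$$\Theta(\psi)=\big(e^{iK^l\psi_j}\big)_{1\le j\le p,\ 0\le l<d}\in(S^1)^q\subset\mathbb C^q,\qquad\psi\in\mathbb T^p.$$
The preimages of a point under $\psi\mapsto N\psi$ differ by vectors $2\pi k/N$ with $k\in\mathbb Z^p$. Expand $k$ in base $K$. The lowest nonzero digit shows that the images of two distinct preimages under $\Theta$ differ by an angle of at least $2\pi/K$ in some coordinate. Choosing the digits one at a time shows that these images come within $\pi/K$ of any point of $(S^1)^q$ in every coordinate. Testing against characters shows that $\Theta$ becomes equidistributed as $K\to\infty$.

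Let $O$ be a small neighbourhood of $\{\pm1,\pm i\}^q$ in $(S^1)^q$. Choose two smooth functions on $(S^1)^q$, independently of $K$:

- a function $b$ with values in $[1,10\sqrt q]$, equal to $10\sqrt q$ near $\{\pm1,\pm i\}^q$ and to $1$ outside $O$;
- a function $\chi$ with values in $[0,1]$ and small mean, equal to $1$ on a neighbourhood of $\overline O$.

On $\mathbb T^p\times\{z\in\mathbb C^q:|z|\le20q\}$ define
$$f_1(\psi,z)=\big(N\psi,\ b(\Theta)\Theta+\Lambda(\Theta)z\big),\qquad\Lambda=K^{-q[\chi/\alpha+(1-\chi)/\kappa]}\le K^{-2},$$
where $\Theta=\Theta(\psi)$. For large $K$ the strands are disjoint, so $f_1$ is an embedding with a solenoidal Axiom A attractor of zero volume.

The SRB entropy of $f_1$ is $q\log K$. All its stable exponents equal $-q\log K$ times a number as close to $1/\kappa$ as we wish. For $f$ close to $f_1$ in $C^2$, the stable derivative is almost conformal and the SRB measure is weakly close to that of $f_1$. So (22) gives the claims about $d_s$ and $d_{KY}$.

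### C. Derivation of the Bounds on the Index

Fix such an $f$. Almost every $A$ satisfies (20). Almost every $A$ also has no critical point on $\Omega$. Indeed, the pairs $(x,v)$ with $dA_v(x)=0$ form a $C^1$ affine bundle over $M$, whose dimension is that of the space of $v$. The part over the null set $\Omega$ is null, and so is its projection to the space of $v$.

Let $x_0$ be the maximiser of such an observable. The stable discs of $f$ are graphs over the $z$-ball. In the coordinate $z$, the map $f$ acts between them by maps $C^2$-close to $z\mapsto b\Theta+\Lambda z$. The second-derivative estimate in Lemma 1 applies to these maps. Along the past of $x_0$ their compositions are therefore $\mathrm{const}+P_nH_n$, where $|H_n(z)-z|\le1/2$ and $\|P_n\|^2\|P_n^{-1}\|\to0$.

On the stable disc of $f^{-n}x_0$ we thus have
$$A\circ f^n=\mathrm{const}+\zeta_n\cdot H_n+O(\|P_n\|^2),\qquad\|P_n\|^2/|\zeta_n|\to0.$$
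A unit covector takes a value at least $1/\sqrt2$ somewhere on $\{\pm1,\pm i\}^q$. Hence $\zeta_n\cdot H_n\ge(5\sqrt q-1)|\zeta_n|$ on some strand. On the strands with $\Theta\notin O$ it is at most $(\sqrt q+1)|\zeta_n|$.

So the backward orbit of $x_0$ eventually stays in $\{\Theta\in O\}$. There the stable contraction is $\Lambda_*=K^{-q/\alpha}$ and the unstable Jacobian is $\Lambda_*^{-\alpha}$. Both statements hold up to factors $e^{\pm\varepsilon}$, where $\varepsilon\to0$ as $f\to f_1$.

Let $Q_n(r)$ be the set of $x\in\Omega$ such that $f^{-n}x$ lies on a stable disc through $f^{-n}W^u_r(x_0)$. Stable holonomies have bounded Jacobians, and the unstable densities of $\nu$ are bounded above and below. Hence
$$\nu(Q_n(r))\asymp r^p/J_n,$$
where $J_n$ is the unstable Jacobian of $f^n$ at $f^{-n}x_0$.

On $Q_n(r)$ we have $A_{\max}-A\le C\big(r^2+(e^\varepsilon\Lambda_*)^n\big)$. Choosing both terms of order $\epsilon$ gives
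$$\overline\delta(A)\le p/2+\alpha+O(\varepsilon).$$

Conversely, two sufficiently close points of $\Omega$ on one stable disc lie in the same strand, so their preimages also share a stable disc. By induction, $\Omega\cap B(x_0,cr)\subset Q_n(r)$ whenever $r\le c(e^{-\varepsilon}\Lambda_*)^n$. Take $r=C\sqrt\epsilon$ and the largest such $n$. By (20), all exceedances lie in $Q_n(r)$, and so
$$\underline\delta(A)\ge p/2+\alpha/2-O(\varepsilon).$$
This proves Theorem 2(b). ∎

## VI. Conclusions

The maximum of a physical observable is chosen by an optimisation, and its past need not resemble a typical orbit. On the open set of Theorem 1 this optimisation is itself a chaotic process. It aligns the level set with the weak stable direction, and it has its own natural measure $\mu$.

The independence of the observable predicted in [2] survives there, in the sense of prevalence, and so does the contribution $1/2$ of the unstable direction. The stable dimension is replaced by $\lambda_1(\mu)/|\lambda_3(\mu)|$, and the exact power law gives way to fluctuations of random-walk size in $\log\epsilon$. Theorem 2 shows that many unstable directions force a large tail index for almost every observable, whereas a large Kaplan–Yorke dimension does not.

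We have treated maps and threshold exceedances only, and we have identified the index only near the solenoids (4). In the examples of Theorem 2 we have bounds on the index, but no proof that it exists. We do not know whether almost every observable has a tail index on every Axiom A attractor.
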